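# The Limits of the Saddle Point: Sharp Worst-Case Temperatures for Approximating the Assignment Partition Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Kosowsky and Yuille obtained the invisible hand algorithm from a saddle point approximation to the partition function $Z$ of the $N\times N$ assignment problem. We determine how far higher terms of the saddle point expansion can improve this approximation in the worst case. Let the benefits lie in $[0,R]$, let $T$ be the temperature, and put $\kappa=e^{R/T}$. With $\ell\ge1$ corrections, the error in $\log Z$ is at most $\kappa(C\ell\kappa^2/N)^\ell$ whenever $C\ell\kappa^2\le N$, where $C$ is absolute. For each fixed $\ell$, explicit benefit matrices attain the order $\kappa^{2\ell+1}/N^\ell$ when $\kappa$ is large and $\kappa^2/N$ is small. Thus, at $T=\alpha R/\log N$ with $\alpha$ fixed, the worst-case error tends to zero if and only if $\alpha>2+1/\ell$. In particular, McCullagh's determinant formula for the permanent holds uniformly over matrices with entries in $[1,\kappa]$ exactly when $\kappa=o(N^{1/3})$. If $\alpha\le2$, the worst-case error diverges however the number of terms is chosen as a function of $N$.*

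**Keywords**—Assignment problem, Statistical physics, Saddle point expansion, Permanent, Matrix scaling, Monomer–dimer model.

## 1. INTRODUCTION

An instance of the assignment problem specifies a benefit $A_{ia}$ for giving object $a$ to person $i$, where $1\le i,a\le N$. Statistical physics replaces the search for the best one-to-one assignment by a weighted sum over all of them. At temperature $T=1/\beta$, this sum is

$$Z=\sum_{\pi\in S_N}e^{\beta\sum_iA_{i\pi(i)}}=\operatorname{per}M,\qquad M_{ia}=e^{\beta A_{ia}}.\tag{1}$$

We assume $0\le A_{ia}\le R$, so that the entries of $M$ lie between $1$ and $\kappa=e^{R/T}$.

Kosowsky and Yuille (1994) wrote $Z$ as an integral over prices and kept its saddle point. This led to a convex function, the P-Energy, and to the invisible hand algorithm for minimizing it. They justified the approximation in the zero temperature limit. At positive temperature, their Theorem 5 determines $\log Z$ to within $N\log N$.

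The standard way to improve a saddle point approximation is to include the Gaussian fluctuations and then the higher corrections. The Gaussian term gives the determinant formula of McCullagh (2014), who studied it under bounded moment and spectral gap conditions. These conditions hold when $R/T$ is bounded, and they can fail once $R/T$ grows with $N$. We ask how low the temperature can go, and how much each further correction helps.

We find a sequence of sharp worst-case thresholds. For fixed $\ell\ge1$, the approximation with $\ell$ corrections has vanishing relative error for all benefit matrices exactly when $\kappa=o(N^{\ell/(2\ell+1)})$. The corresponding temperatures are

$$T_\ell=\Big(2+\frac1\ell\Big)\frac{R}{\log N}.\tag{2}$$

At or below their limit $2R/\log N$, no order of truncation works for all matrices.

In Section 2, we define the corrections and bound the error at every order. Section 3 compares this bound with earlier work. In Section 4, we construct the examples that make the thresholds sharp. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

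## 2. CONSTRUCTION AND PROOF OF THE EXPANSION

We first derive the expansion. We then rewrite $Z$ in terms of partial assignments, for which the departure from the saddle point equations obeys an exact identity. Iterating that identity gives the error bound.

### 2.1. Deriving the Corrections

The P-Energy is

$$E_P[P]=\frac1\beta\sum_i\log\sum_ae^{\beta(A_{ia}-P_a)}+\sum_aP_a .$$

At a minimizer $\tilde P$, put $\eta_a=e^{-\beta\tilde P_a}$ and $\xi_i=1/\sum_aM_{ia}\eta_a$. The matrix $S_{ia}=\xi_iM_{ia}\eta_a$ is doubly stochastic. The Hessian at $\tilde P$ is $\beta(I-S^{\mathsf T}S)$, and its kernel consists of the constant vectors (Kosowsky & Yuille, 1994, Theorem 1).

To order the corrections, replace every person and every object by $q$ identical copies. Call the resulting partition function $Z_q$, so that $Z_1=Z$. It equals $(q!)^N$ times the coefficient of $\prod_ay_a^q$ in $\prod_i(\sum_aM_{ia}y_a)^q$. By Cauchy's formula,

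$$Z_q=(q!)^N\int_{[-\pi,\pi]^N}e^{q\beta E_P[\tilde P+\mathrm i\theta/\beta]}\,\frac{d\theta}{(2\pi)^N}.\tag{3}$$

Translation invariance lets us set $\theta_N=0$. The modulus of the integrand then has a unique, nondegenerate maximum at $\theta=0$. For fixed $M$ and $q\to\infty$, Laplace's method and Stirling's series give

$$\log Z_q-(qN+\tfrac12)\log q\sim\sum_{j\ge0}F_j(M)\,q^{1-j}.\tag{4}$$

The first two coefficients are

$$F_0=\beta E_P[\tilde P]-N,\qquad F_1=\tfrac12\log(2\pi N)-\tfrac12\log{\det}'(I-S^{\mathsf T}S),\tag{5}$$

where $\det'$ is the product of the nonzero eigenvalues. The later coefficients are the usual Gaussian moments of higher derivatives of $E_P$, together with the Stirling terms. Because the saddle is nondegenerate and (3) is analytic in $M$, the expansion may be differentiated with respect to the entries of $M$.

The approximation with $\ell$ corrections truncates (4) and sets $q=1$. Its error and its worst-case error are

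$$\mathcal E_\ell(M)=\log Z-\sum_{j=0}^{\ell}F_j(M),\qquad W_\ell(N,\kappa)=\sup_{M\in[1,\kappa]^{N\times N}}|\mathcal E_\ell(M)|.\tag{6}$$

Equation (4) alone says nothing about these quantities, since now $q=1$ and the dimension grows.

### 2.2. Reduction to Partial Assignments

Let $V$ be a finite set with symmetric weights $0\le w_{uv}\le\delta$ and $w_{vv}=0$. Its *monomer–dimer polynomial* is

$$\Xi(x)=\sum_{\text{matchings}}\ \prod_{\text{edges }uv}w_{uv}\prod_{\text{unmatched }v}x_v .$$

Define $\Xi_q(x)$ by replacing each $v$ with $q$ copies of weight $x_v$, and joining copies of $u$ to copies of $v$ with weight $w_{uv}/q$. For positive $x$, the associated saddle point equations are

$$\frac1{m_v}=x_v+\sum_uw_{uv}m_u .\tag{7}$$

**LEMMA 1.** *Equation (7) has a unique positive solution $m(x)$, and $\sum_vm_v(t\mathbf 1)$ is nonincreasing in $t>0$. The quantity $U(w)=\sum_vm_v(\mathbf 1)$ satisfies $U(\sigma w)\le\sigma^{-1/2}U(w)$ for $0<\sigma\le1$.*

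*Proof.* See Appendix 1. ■

For the assignment problem, let $V$ consist of the persons and the objects, and set

$$\tau=\Big(\sum_i\xi_i\Big)\Big(\sum_a\eta_a\Big),\qquad w_{ia}=\frac{M_{ia}-1}{\tau},\qquad\delta=\frac\kappa\tau .\tag{8}$$

Weights between two persons or two objects are zero. Let $x(r)$ equal $1+r$ on the persons and $1$ on the objects.

**LEMMA 2.** *With the choices (8), we have $1/\tau\le\delta\le\kappa^2/N$ and $U(w)=2\tau$. Moreover,*

$$Z_q=(q\tau)^{qN+1}\int_{-1}^\infty e^{-q\tau(1+r)}\,\Xi_q(x(r))\,dr.\tag{9}$$

*Proof.* See Appendix 1. ■

We return to general weights. Write $\|\cdot\|$ for the supremum norm and $B_\rho=\{x\in\mathbb C^V:\|x-\mathbf 1\|<\rho\}$. For $h=1/q$, define $G_h$ and $\lambda^h$ by

$$G_h=h\log\Xi_q,\qquad\frac{\partial G_h}{\partial x_v}=e^{-\lambda^h_v},$$

using the branches that are real for positive $x$. For a vector-valued function $f$, put

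$$(\mathcal Df)_v=\sum_uw_{uv}\frac{\partial f_v}{\partial x_u}.$$

**LEMMA 3.** *The polynomial $\Xi_q$ does not vanish when all $x_v$ have positive real part. The functions $G_h$ and $\lambda^h$ are holomorphic on $B_1$ and converge locally uniformly as $h\to0$. Their limits $G_0$ and $\lambda^0$ satisfy $e^{-\lambda^0_v(x)}=m_v(x)$ for real $x$. For $h=1/q$ and for $h=0$,*

$$\|\lambda^h(x)-\lambda^h(\mathbf 1)\|\le\pi\quad\text{on }B_{1/2}.\tag{10}$$

*If $\delta\le1/(64\pi)$, then on $B_{1/4}$ we have $\|\mathcal D\lambda^h\|\le4\pi\delta$ and*

$$\lambda^h(x)=\lambda^0\big(x-h\,\mathcal D\lambda^h(x)\big).\tag{11}$$

*Proof.* See Appendix 1. ■

Equation (11) says that the exact system solves the saddle point equations at a displaced point. The displacement is controlled by the largest single weight. Neither the number of vertices nor the weighted degrees enter.

### 2.3. Bounds on the Error

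Iterating (11) produces approximations that are holomorphic in $h$.

**THEOREM 4.** *Let $L\ge2$ be an integer, and suppose that $H=1/(64\pi L\delta)\ge2$. There is a function $\Gamma(x,h)$, holomorphic for $x\in B_{1/8}$ and $|h|<H$, with the following properties.*

1. *$|\Gamma(x,h)|\le C\,U(w)\,|h|/H$.*
2. *$|G_h(x)-G_0(x)-\Gamma(x,h)|\le C\,U(w)\,(h/H)^L$ for every $h=1/q$.*
3. *$\Gamma$ is the sum of the corresponding functions for the connected components of $w$.*
4. *If $\sum_uw_{uv}\le s\le1/8$ for all $v$, then $\Gamma=O_L(|V|s)$ and*

$$\Gamma(\mathbf 1,h)=\sum_{j=1}^{L-1}\frac{j!}{j+1}\,h^j\sum_{\text{edges }uv}w_{uv}^{\,j+1}+O_L(|V|s^2).\tag{12}$$

*Proof.* See Appendix 2. ■

To treat the remaining integral in (9), we need a uniform version of Laplace's method. Let $\mathcal H$ be the space of bounded holomorphic functions on $|r|<1/8$, with the supremum norm.

**LEMMA 5.** *Let $\varphi_0\in\mathcal H$ be real on the real axis, with $\|\varphi_0\|\le4$, $\varphi_0(0)=\varphi_0'(0)=0$, and $\varphi_0''(0)\le-1/2$. For each $L\ge1$, there is a holomorphic function $\Lambda(\psi,\varepsilon)$ of $\psi\in\mathcal H$ and $\varepsilon\in\mathbb C$, defined for $\|\psi\|<c$ and $|\varepsilon|<c/L$. It is $C$-Lipschitz in $\psi$ and satisfies*

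$$|\Lambda(\psi,\varepsilon)-\psi(0)|\le C(\|\psi\|^2+|\varepsilon|).\tag{13}$$

*If, in this domain, $\varepsilon>0$ and $\varphi_0+\psi$ agrees on $(-1/8,1/8)$ with a real concave function $\varphi$ on $(-1,\infty)$, then*

$$\Big|\varepsilon\log\Big(\frac1{\sqrt{2\pi\varepsilon}}\int_{-1}^\infty e^{\varphi(r)/\varepsilon}dr\Big)-\Lambda(\psi,\varepsilon)\Big|\le(CL\varepsilon)^L.\tag{14}$$

*Proof.* See Appendix 2. ■

Together, these results bound the error at every order.

**THEOREM 6.** *There is an absolute constant $C$ such that, for all $\ell\ge1$ and $\kappa\ge1$ with $C\ell\kappa^2\le N$,*

$$W_\ell(N,\kappa)\le\kappa\Big(\frac{C\ell\kappa^2}{N}\Big)^{\ell}.\tag{15}$$

*Proof.* See Appendix 2. ■

## 3. COMPARISON TO OTHER APPROXIMATIONS

### 3.1. McCullagh's Determinant Formula

The closest earlier work is McCullagh (2014). Up to Stirling's approximation of $N!$, his formula is $F_0+F_1$. He gives the error $O(1/N)$ when the entries of $NS$ have bounded empirical moments and $S$ has a spectral gap bounded below. He also lists initial terms of the next correction. Duan, Lyu, and Powell (2026) apply the formula when the entries of $NS$ lie between fixed positive constants. Li (2026) proves a version for perturbations of the all-ones matrix with small row and column norms. Harchaoui, Liu, and Pal (2020) study related limits for random costs at fixed temperature.

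Theorem 6 allows the moments to grow, and the gap to shrink, like powers of $N$. It also covers every order. We know of no earlier determination of the range of validity in $\kappa$, even for $\ell=1$. McCullagh's experiments with two equal blocks show errors of order $\kappa/N$. We will see that the worst case has order $\kappa^3/N$.

### 3.2. Algorithms for the Permanent

At every temperature, $F_0\le\log Z\le F_0+N$ (Linial, Samorodnitsky, & Wigderson, 2000). Other deterministic algorithms now achieve factors $(1+\varepsilon)^N$ (Dong & Jain, 2026) and $e^{o(N)}$ (Kudria, Luo, & Majid, 2026) for all nonnegative matrices. Barvinok (2016) and Yi (2026) give deterministic algorithms with small relative error that apply when $\kappa$ is fixed. Our question concerns the accuracy of the explicit formulas (4). Accordingly, our lower bounds concern those formulas and make no claim about other algorithms.

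### 3.3. Sources of the Method

Equation (9) is the classical rook polynomial integral, used for asymptotic enumeration by Godsil and McKay (1990). Liang and Han (2025) apply saddle point analysis to replicated permanents. The absence of zeros in Lemma 3 is due to Heilmann and Lieb (1972). Deriving influence bounds from zero-free regions follows Alimohammadi, Anari, Shiragur, and Vuong (2021) and Chen, Liu, and Vigoda (2021). Related estimates of monomer probabilities in graphs of large degree appear in Kahn and Kim (1998) and Yin and Zhang (2026). Iteration on shrinking complex domains is borrowed from perturbation theory (Neishtadt, 1984).

## 4. BOUNDS ON THE TEMPERATURE

We now show that Theorem 6 has the right order. Divide the persons and objects into groups, each containing equally many of both. Give benefit $R$ within a group and benefit $0$ between groups. We use one group that contains almost everyone, together with on the order of $\kappa$ small groups, each of size on the order of $N/\kappa^2$. Informally, each small group contributes an error of order $(\kappa^2/N)^\ell$, and these errors have the same sign.

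**THEOREM 7.** *For every $\ell\ge1$, there is $c_\ell>0$ with the following property. If $1/c_\ell\le\kappa\le c_\ell\sqrt N$, then some $N\times N$ matrix $M$ with entries in $\{1,\kappa\}$ satisfies*

$$\mathcal E_\ell(M)\ge c_\ell\,\frac{\kappa^{2\ell+1}}{N^\ell}.\tag{16}$$

*Proof.* See Appendix 3. ■

The optimal assignment in this example is not unique. Since $\mathcal E_\ell$ is continuous, a small perturbation within $[1,\kappa]^{N\times N}$ makes it unique and preserves the order of the error.

One might hope to pass all the thresholds (2) by letting $\ell$ grow with $N$. A single exceptional person and object prevent this.

**THEOREM 8.** *If $N\ge3$, $\kappa\ge\sqrt N$, and $\ell\ge2$, then*

$$W_\ell(N,\kappa)\ge C^{-\ell}(\ell-2)!-1.\tag{17}$$

*Proof.* See Appendix 3. ■

We can now state the main result.

**THEOREM 9.** *Let $\kappa=\kappa(N)\ge1$ and $N\to\infty$.*

1. *For fixed $\ell\ge1$, $W_\ell(N,\kappa)\to0$ if and only if $\kappa/N^{\ell/(2\ell+1)}\to0$. If this ratio tends to infinity, so does $W_\ell(N,\kappa)$.*
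2. *If $\kappa^2\le cN/\log N$, then $W_\ell(N,\kappa)\le1/N$ for $\ell=\lceil\log N\rceil$ and $N\ge3$.*
3. *If $\kappa^2\ge N$, then $\inf_{\ell\ge1}W_\ell(N,\kappa)\to\infty$.*

*Proof.* See Appendix 3. ■

At $T=\alpha R/\log N$, we have $\kappa=N^{1/\alpha}$. Hence $\ell$ corrections suffice for all benefit matrices exactly when $\alpha>2+1/\ell$, and some number of corrections suffices exactly when $\alpha>2$.

## 5. CONCLUSION

The equilibrium found by the invisible hand algorithm determines a whole series of approximations to the partition function. For each fixed order, we have found the worst-case error up to constant factors when $\kappa$ is large and $\kappa^2/N$ is small. Every added term lowers the threshold temperature, starting from $3R/\log N$ for the Gaussian correction. The thresholds accumulate at $2R/\log N$, where no common truncation remains accurate.

Particular benefit matrices may behave well at much lower temperatures. We have not treated truncation rules that depend on the matrix. For growing $\ell$, we have also not located the transition within the window $N/\log N\lesssim\kappa^2\lesssim N$.

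## APPENDIX 1

*Proof of Lemma 1.* With $m_v=e^{\zeta_v}$, eqn (7) describes the critical points of

$$\Psi_x(\zeta)=\sum_v(x_ve^{\zeta_v}-\zeta_v)+\sum_{\text{edges }uv}w_{uv}e^{\zeta_u+\zeta_v}.$$

This function is strictly convex and coercive, which gives existence and uniqueness. Let $\zeta$ and $\zeta'$ be the minimizers for $x$ and $x'$. Adding $\Psi_x(\zeta)\le\Psi_x(\zeta')$ and $\Psi_{x'}(\zeta')\le\Psi_{x'}(\zeta)$ gives

$$\sum_v(x_v-x'_v)\big(m_v(x)-m_v(x')\big)\le0.$$

This proves the monotonicity. Finally, for $t=\sigma^{-1/2}$, the vector $t\,m(t\mathbf 1)$ solves (7) with weights $\sigma w$ and $x=\mathbf 1$. Thus $U(\sigma w)\le t\,U(w)$. ■

*Proof of Lemma 2.* We have $N=\sum_{i,a}\xi_iM_{ia}\eta_a\le\kappa\tau$. Together with $\kappa\ge1$, this gives the bounds on $\delta$.

Put $m_i=\xi_i\sum_a\eta_a$ and $m_a=\eta_a\sum_i\xi_i$. Then $m_i+\sum_aw_{ia}m_im_a=\sum_aS_{ia}=1$, and likewise for the objects. This vector therefore solves (7) at $x=\mathbf 1$, and its entries sum to $2\tau$.

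In the replicated permanent, expand each entry as $1+(M_{ia}-1)$. A choice of $k$ factors of the second kind is a matching, and it can be completed in $(qN-k)!=\int_0^\infty e^{-t}t^{qN-k}dt$ ways. Substituting $t=q\tau(1+r)$ gives (9). ■

*Proof of Lemma 3.* Let a superscript denote deleted vertices. In any weighted graph,

$$\frac{\Xi}{\Xi^{-v}}=x_v+\sum_uw_{uv}\frac{\Xi^{-v-u}}{\Xi^{-v}}.\tag{A.1}$$

The open right half-plane is closed under inversion and positive linear combinations. By induction on the number of vertices, if all $x_v$ lie in it, then $\Xi\ne0$ and every ratio (A.1) lies in it too.

Let $v'$ be a copy of $v$ in the replicated graph. By symmetry, $e^{\lambda^h_v}=\Xi_q/\Xi_q^{-v'}$, so $|\operatorname{Im}\lambda_v^h|<\pi/2$. The Borel–Carathéodory inequality, applied on complex lines through $\mathbf 1$, gives

$$\|\lambda^h(x)-\lambda^h(\mathbf 1)\|\le\frac{\pi\rho}{1-\rho}\quad\text{on }B_\rho,\qquad\rho<1.$$

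This includes (10). Also, (A.1) gives $1\le e^{\lambda_v^h(\mathbf 1)}\le1+\sum_uw_{uv}$. Hence the $\lambda^h$ form a normal family on $B_1$.

In the replicated graph, (A.1) reads

$$e^{\lambda_v^h}=x_v+h\sum_uw_{uv}\frac{\partial}{\partial x_u}\log\Xi_q^{-v'}.$$

Since $\log\Xi_q^{-v'}=qG_h-\lambda_v^h$, we obtain

$$e^{\lambda^h_v}=x_v-h(\mathcal D\lambda^h)_v+\sum_uw_{uv}e^{-\lambda_u^h}.\tag{A.2}$$

Every subsequential limit as $h\to0$ therefore gives a positive solution of (7) at real $x$. By Lemma 1 and the identity theorem, the limit $\lambda^0$ is unique. The same compactness and uniqueness show that $\lambda^0$ depends continuously on $w$.

The derivative of $\log\Xi_q(\mathbf 1;\sigma w)$ with respect to $\log\sigma$ is the expected number of edges in the matching. Counting their endpoints gives

$$G_h(\mathbf 1;w)=\frac12\int_0^1\sum_v\big(1-e^{-\lambda_v^h(\mathbf 1;\sigma w)}\big)\frac{d\sigma}\sigma.\tag{A.3}$$

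Each summand lies between $0$ and $\sigma\sum_uw_{uv}$, so $G_h(\mathbf 1)$ converges by dominated convergence. The gradients converge locally uniformly, and hence so does $G_h$. Equation (A.3) also holds at $h=0$.

The quantity $(\mathcal Df)_v$ is a derivative of $f_v$ in a direction of norm at most $\delta$. For any constant vector $f_*$, Cauchy's estimate therefore gives

$$\sup_{B_{\rho'}}\|\mathcal Df\|\le\frac{\delta}{\rho-\rho'}\sup_{B_\rho}\|f-f_*\|,\qquad\rho'<\rho.\tag{A.4}$$

By (10), $\|\mathcal D\lambda^h\|\le4\pi\delta\le1/16$ on $B_{1/4}$. For real $x\in B_{1/4}$, eqn (A.2) is (7) at the positive point $x-h\mathcal D\lambda^h(x)$. Uniqueness proves (11) for real $x$, and the identity theorem extends it to $B_{1/4}$. ■

## APPENDIX 2

*Proof of Theorem 4.* By (10) and Cauchy's estimate, $\lambda^0$ is $8\pi$-Lipschitz on $B_{3/8}$. Put $\rho_k=1/4-k/(8L)$, and define

$$\lambda^{(0)}=\lambda^0,\qquad\lambda^{(k+1)}(x,h)=\lambda^0\big(x-h\,\mathcal D\lambda^{(k)}(x,h)\big).\tag{A.5}$$

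We claim that, for $k<L$, the function $\lambda^{(k)}$ is holomorphic for $x\in B_{\rho_k}$ and $|h|<H$, and stays within $\pi$ of $\lambda^0(\mathbf 1)$. If this holds for $k$, then (A.4) bounds the displacement in (A.5) by $8\pi L\delta|h|=|h|/(8H)$ on $B_{\rho_{k+1}}$. The displaced point lies in $B_{3/8}$, so (10) gives the claim for $k+1$. The Lipschitz bound also gives

$$\|\lambda^{(k)}-\lambda^0\|\le\pi|h|/H.$$

For $h=1/q$, let $e_k=\sup_{B_{\rho_k}}\|\lambda^h-\lambda^{(k)}\|$. Lemma 3 gives $e_0\le32\pi^2\delta h\le\pi h/H$. Comparing (11) with (A.5), and using (A.4), gives

$$e_{k+1}\le8\pi\cdot8L\delta h\,e_k=(h/H)\,e_k .$$

Thus $e_{L-1}\le\pi(h/H)^L$.

Put $g_v(x,h;w)=e^{-\lambda_v^{(L-1)}}-e^{-\lambda_v^0}$. All the exponents involved lie within $\pi$ of $-\lambda_v^0(\mathbf 1)$. Consequently, on $B_{1/8}$,

$$|g_v|\le Cm_v(\mathbf 1)\frac{|h|}H,\qquad\big|e^{-\lambda_v^h}-e^{-\lambda_v^0}-g_v\big|\le Cm_v(\mathbf 1)\Big(\frac hH\Big)^L,\tag{A.6}$$

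where the second bound is for $h=1/q$. Define

$$\Gamma(x,h)=-\frac12\int_0^1\sum_vg_v(\mathbf 1,h;\sigma w)\frac{d\sigma}\sigma+\int_0^1\sum_v(x_v-1)\,g_v\big(\mathbf 1+t(x-\mathbf 1),h;w\big)\,dt.\tag{A.7}$$

By (A.3), replacing $g_v$ here with $e^{-\lambda_v^h}-e^{-\lambda_v^0}$ gives exactly $G_h-G_0$. For the weights $\sigma w$, the bounds (A.6) hold with $H/\sigma$ in place of $H$. Their prefactors sum to at most $C\sigma^{-1/2}U(w)$, by Lemma 1. Since $\int_0^1\sigma^{k-3/2}d\sigma\le2$ for $k\ge1$, holomorphy and parts 1 and 2 follow. Part 3 holds because $g_v$ depends only on the component of $v$.

For part 4, we allow constants to depend on $L$. On $B_{1/2}$, eqn (A.2) at $h=0$ shows that $\operatorname{Re}e^{\lambda_v^0}\ge1/2$. Hence $|e^{-\lambda_v^0}|\le2$ and $|e^{\lambda_v^0}-x_v|\le2s$. Substituting once more gives

$$\lambda_v^0=\log x_v+\sum_u\frac{w_{uv}}{x_ux_v}+O(s^2).$$

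Write $\lambda_v^{(k)}=\log x_v+y_v^{(k)}$. The operator $\mathcal D$ annihilates the vector $(\log x_v)_v$, because $w_{vv}=0$. By induction, (A.4) and (A.5) give $y^{(k)}=O(s)$ and

$$y_v^{(k+1)}=\sum_u\frac{w_{uv}}{x_ux_v}-\frac h{x_v}(\mathcal Dy^{(k)})_v+O(s^2).$$

The remainders are holomorphic, so applying $h\mathcal D$ leaves them $O(s^2)$ on the next domain. A second induction yields

$$y_v^{(k)}=\sum_{j=0}^kj!\,h^j\sum_u\Big(\frac{w_{uv}}{x_ux_v}\Big)^{j+1}+O(s^2).$$

It follows that $g_v=O(s)$, and that

$$g_v(\mathbf 1,h;\sigma w)=-\sum_{j=1}^{L-1}j!\,h^j\sum_u(\sigma w_{uv})^{j+1}+O(\sigma^2s^2).$$

Insert these estimates into (A.7). Each edge is counted from both endpoints, and $|h|w_{uv}\le1$. This proves part 4. ■

*Proof of Lemma 5.* Put $\varphi=\varphi_0+\psi$ and $b_0=-\varphi_0''(0)\in[1/2,C]$. If $\|\psi\|$ is small, Rouché's theorem gives a unique critical point $r_*$ in a fixed small disc. It depends holomorphically on $\psi$, and $r_*=O(\|\psi\|)$. Hence

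$$\varphi(r_*)=\psi(0)+O(\|\psi\|^2).\tag{A.8}$$

Write $\varphi(r)=\varphi(r_*)-\frac12b(r)(r-r_*)^2$, and set $z=(r-r_*)\sqrt{b(r)}$. Near zero, Cauchy's estimates give

$$b(r)=b_0+O(|r|+\|\psi\|),\qquad \frac{dz}{dr}=\sqrt{b_0}+O(|r|+\|\psi\|).$$

Thus, for an absolute $z_0>0$, there is an inverse $r(z)$ on $|z|<2z_0$. It is holomorphic in $z$ and $\psi$, and satisfies $|\sqrt{b_0}\,r'(z)-1|\le1/4$. Expand $\sqrt{b_0}\,r'(z)=\sum_k\alpha_kz^k$. Then $|\alpha_0-1|\le1/4$ and $|\alpha_k|\le(2z_0)^{-k}$ for $k\ge1$. Define

$$\Sigma=\sum_{k=0}^{L-1}(2k-1)!!\,\alpha_{2k}\varepsilon^k,\qquad\Lambda=\varphi(r_*)+\varepsilon\log\Sigma-\frac\varepsilon2\log b_0 .$$

Because $(2k-1)!!\le(2L)^k$, we have $|\Sigma-1|\le1/2$ for $|\varepsilon|<c/L$. So $\Lambda$ is holomorphic and bounded, and (A.8) gives (13). After $c$ is halved, Cauchy's estimate gives the Lipschitz bound.

Under the hypotheses of (14), $r_*$ is real and $r(z)$ is real for real $z$. Change variables to $z$ on the interval $r([-z_0,z_0])$. Consider the function equal to $\sqrt{b_0}\,r'(z)$ on $[-z_0,z_0]$ and to zero elsewhere. On the whole real line, it differs from $\sum_{k<2L}\alpha_kz^k$ by at most $C|z/z_0|^{2L}$. Integration against the Gaussian density of variance $\varepsilon$ therefore gives $\Sigma$, with error at most $(CL\varepsilon)^L$.

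Outside that interval, $|r-r_*|\ge c$, and concavity gives $\varphi(r)\le\varphi(r_*)-c|r-r_*|$. The additional error is at most $Ce^{-c/\varepsilon}\le(CL\varepsilon)^L$. Altogether,

$$\frac1{\sqrt{2\pi\varepsilon}}\int_{-1}^\infty e^{\varphi/\varepsilon}dr=\frac{e^{\varphi(r_*)/\varepsilon}}{\sqrt{b_0}}\Big(\Sigma+O\big((CL\varepsilon)^L\big)\Big).$$

Decrease the constant in the condition $|\varepsilon|<c/L$ so that the error is at most $1/4$. Taking logarithms proves (14). ■

*Proof of Theorem 6.* Use the weights (8). Let $L\ge2$, and suppose that $L\delta$ is below a sufficiently small absolute constant. Put

$$\varphi_h(r)=-r+\frac{G_h(x(r))-G_0(\mathbf 1)}\tau .$$

We check the hypotheses of Lemma 5. Every matching leaves equally many persons and objects unmatched, so $\Xi_q(x(r))=\Xi_q(\sqrt{1+r}\,\mathbf 1)$. By Lemma 3, this polynomial in $r$ has zeros only in $(-\infty,-1]$. Hence $\varphi_h$ is concave on $(-1,\infty)$ for $h=1/q$.

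Next, let $\gamma(t)=G_0(t\mathbf 1)$. Lemmas 1 and 2 give $\gamma'(1)=2\tau$ and $\gamma''(1)\le0$. Since $G_0(x(r))=\gamma(\sqrt{1+r})$, we have $\varphi_0(0)=\varphi_0'(0)=0$ and

$$\varphi_0''(0)=\frac{\gamma''(1)-\gamma'(1)}{4\tau}\le-\frac12 .$$

Finally, (10) and $\sum_im_i(\mathbf 1)=\tau$ give $\|\varphi_0\|\le(1+e^\pi)/8<4$.

Let $f(h)=h[\log Z_q-(qN+\frac12)\log q]$ and $\varepsilon=h/\tau$. Equation (9) becomes

$$f(h)=a_0+a_1h+\tau\varepsilon\log\Big(\frac1{\sqrt{2\pi\varepsilon}}\int_{-1}^\infty e^{\varphi_h/\varepsilon}dr\Big),$$

where $a_0=N\log\tau-\tau+G_0(\mathbf 1)$ and $a_1=\frac12\log(2\pi\tau)$.

Put $\psi_h(r)=\Gamma(x(r),h)/\tau$. Theorem 4 gives $\|\psi_h\|\le C|h|/H$ for complex $h$, and $\|\varphi_h-\varphi_0-\psi_h\|\le C(h/H)^L$ for $h=1/q$. Also, $|h/\tau|\le\delta|h|$. Choose $H_1=c_1/(L\delta)$ with $c_1$ small and absolute. Our assumption on $L\delta$ ensures $H_1\ge2$. The function

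$$Y(h)=\Lambda(\psi_h,h/\tau)=\sum_{j\ge0}Y_jh^j\tag{A.9}$$

is holomorphic and bounded by $C$ on $|h|<H_1$, so $|Y_j|\le CH_1^{-j}$. Combining (14), the Lipschitz bound, and the tail of this series, we obtain for every $h=1/q$

$$\Big|f(h)-a_0-a_1h-\tau\sum_{j<L}Y_jh^j\Big|\le C\tau(h/H_1)^L .$$

Let $q\to\infty$ and compare with (4). The polynomial subtracted from $f$ must be $\sum_{j<L}F_jh^j$. Setting $q=1$ then gives

$$F_j=\tau Y_j\quad(2\le j<L),\qquad|\mathcal E_{L-1}(M)|\le\tau(CL\delta)^L.\tag{A.10}$$

Take $L=\ell+1$, and use $\tau\delta=\kappa$ and $\delta\le\kappa^2/N$. The extra factor $C(\ell+1)$ is absorbed by enlarging $C$. This proves (15). ■

## APPENDIX 3

*Proof of Theorem 7.* Put $j=\ell+1$ and $L=\ell+2$. Constants in $O(\cdot)$ may depend on $\ell$, but not on a parameter $s\le1/16$ that we choose below. Assume that $\kappa>2s^{-4}$ and that $\kappa^2/N$ is sufficiently small. Set

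$$K=\lceil\kappa/s\rceil,\qquad n=\Big\lceil\frac N{s^4\kappa K}\Big\rceil,\qquad n_0=N-Kn .$$

Since $K\le2\kappa/s\le N/(s^4\kappa)$, we have

$$\frac N{s^4\kappa}\le Kn\le\frac{2N}{s^4\kappa}<N.$$

Let $M$ equal $\kappa$ on $K$ diagonal blocks of size $n$ and on one diagonal block of size $n_0$. Let it equal $1$ elsewhere. The graph (8) is then a disjoint union of complete bipartite graphs, with common weight $\omega=(\kappa-1)/\tau\in[\delta/2,\delta]$.

By uniqueness in Lemma 1, $m(\mathbf 1)$ has a constant value $\mu$ on the small blocks and $\mu_0$ on the large block. These values satisfy

$$\mu+\omega n\mu^2=1,\qquad\mu_0+\omega n_0\mu_0^2=1,\qquad\tau=Kn\mu+n_0\mu_0 .$$

The last equation gives $\omega n\mu\le\omega\tau/K\le s$. The first then gives $1/2\le\mu\le1$. Hence $n\omega\le2s$ and $\tau\ge Kn/2\ge N/(2s^4\kappa)$. By the middle equation,

$$(n_0\mu_0)^2\le\frac N\omega\le\frac{2N\tau}\kappa\le4s^4\tau^2 .$$

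Thus $Kn\mu\ge\tau/2$, and so $n\omega\ge(\kappa-1)/(2K)\ge s/8$. In summary,

$$\frac s8\le n\omega\le2s,\qquad\frac\tau2\le Kn\le2\tau,\qquad n_0\mu_0\le2s^2\tau,\qquad\tau\le\frac{4N}{s^4\kappa}.\tag{A.11}$$

Apply Theorem 4 to each component. Part 1 shows that the large block contributes $O(s^2\tau)$ to $\Gamma$. Part 4, with $2s$ in place of $s$, applies to the small blocks. Therefore, on $|h|<H_1$, we have $\|\psi_h\|=O(s)$ and

$$\psi_h(0)=\frac{Kn^2}\tau\sum_{k=1}^{L-1}\frac{k!}{k+1}\,\omega^{k+1}h^k+O(s^2).$$

On this disc, $|h/\tau|=O(1/\kappa)=O(s^2)$. By (13), the function (A.9) satisfies $Y(h)=\psi_h(0)+O(s^2)$. Cauchy's coefficient estimate and (A.11) now give

$$Y_j=\frac{Kn}\tau\,(n\omega)\,\frac{j!}{j+1}\,\omega^j+O(s^2\delta^j)\ge\big(2^{-j-5}s-O(s^2)\big)\delta^j .$$

Fix $s$, depending only on $\ell$, so that $Y_j\ge2^{-j-6}s\,\delta^j$. By (A.10),

$$\mathcal E_\ell=F_j+\mathcal E_{\ell+1}\ge\tau\delta^{\ell+1}\big(2^{-j-6}s-O(\delta)\big).$$

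The bracket is at least $2^{-j-7}s$ when $\kappa^2/N$ is small enough. Finally, (A.11) gives

$$\tau\delta^{\ell+1}=\frac{\kappa^{\ell+1}}{\tau^\ell}\ge\Big(\frac{s^4}4\Big)^\ell\frac{\kappa^{2\ell+1}}{N^\ell}.$$

A sufficiently small $c_\ell$ meets all the requirements. ■

*Proof of Theorem 8.* Let $M(z)$ be the all-ones matrix with its first entry replaced by $1+z$, where $0<z\le N-1$. Divide the first row and the first column by $\sqrt{1+z}$, and then multiply the whole matrix by $\sqrt{1+z}$. All entries now lie in $[1,\sqrt N]$. Scaling rows and columns multiplies $Z_q$ by the $q$th power of a constant, so it leaves $\mathcal E_\ell$ unchanged. Hence $|\mathcal E_\ell(M(z))|\le W_\ell(N,\kappa)$.

For $M(z)$, the expansion used in Lemma 2 gives

$$Z_q=\sum_{k=0}^q\binom qk^2k!\,(qN-k)!\,z^k .$$

Put $\vartheta=z\,d/dz$. Comparing consecutive coefficients shows that $\vartheta(qN+1-\vartheta)Z_q=z(q-\vartheta)^2Z_q$. Thus $D=h\,\vartheta\log Z_q$, which lies in $[0,1]$, satisfies

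$$D(N-D)-z(1-D)^2=h\big[(1+z)\vartheta D-D\big].\tag{A.12}$$

By (4), $D\sim\sum_jD_jh^j$, where $D_j=\vartheta F_j$. Write $b=D_0$. The leading order of (A.12) gives $z=b(N-b)/(1-b)^2$, so we may use $b\in(0,1)$ as the variable. With $Q_1=N+(N-2)b$ and $Q_2=1+(N-2)b$, we have

$$1+z=\frac{Q_2}{(1-b)^2},\qquad\vartheta=\frac{b(N-b)(1-b)}{Q_1}\frac d{db}.$$

The higher orders of (A.12) give, for $j\ge1$,

$$D_j=\frac{Q_2}{(1-b)Q_1}\Big(\vartheta D_{j-1}+\sum_{k=1}^{j-1}D_kD_{j-k}\Big)-\frac{1-b}{Q_1}D_{j-1}.$$

By induction, each $D_j$ with $j\ge1$ is a rational function of $b$ with the following properties.

1. It is $O(|b|)$ at infinity.
2. Its only possible finite poles are $b=1$ and the zero of $Q_1$. The latter has order at most $3j-1$.
3. Near $b=1$, it equals $(\gamma_j+O(1-b))(1-b)^{1-j}$, where

$$\gamma_1=\frac14,\qquad\gamma_j=\frac{j-2}4\gamma_{j-1}+\frac12\sum_{k=1}^{j-1}\gamma_k\gamma_{j-k}\quad(j\ge2).$$

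For the last property, we use $Q_2/Q_1\to1/2$ and $\vartheta b\sim(1-b)/2$. All the $\gamma_j$ are positive and $\gamma_2=1/32$. Therefore $\gamma_\ell\ge(\ell-2)!/(2\cdot4^\ell)$.

It follows that

$$p(b)=(1-b)^{\ell-1}(Q_1/N)^{3\ell}\sum_{j=0}^\ell D_j(b)$$

is a real polynomial of degree at most $4\ell$, with $p(1)\ge\gamma_\ell$. Let $p_*$ be the maximum of $|p|$ on $[1/8,1/4]$. On this interval, $z\le4N/9\le N-1$.

We use two classical facts (Rivlin, 1990). If a polynomial of degree at most $k$ is bounded in modulus by $1$ on $[-1,1]$, then its modulus at $t\ge1$ is at most $(2t)^k$. Also, its derivative is bounded in modulus by $k^2$ on $[-1,1]$.

After rescaling the interval, the first fact gives $p_*\ge26^{-4\ell}\gamma_\ell$. The second gives a subinterval of length $1/(512\ell^2)$ on which $p$ has one sign and $|p|\ge p_*/2$. There, $\sum_{j\le\ell}D_j$ has one sign and modulus at least $8^{-\ell}p_*/2$.

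Integrate $\vartheta\mathcal E_\ell=\vartheta\log Z-\sum_{j\le\ell}D_j$ over this subinterval with respect to $\log z$. We have $0\le\vartheta\log Z\le1$ and $1\le d(\log z)/db\le11$. Consequently,

$$2W_\ell(N,\kappa)\ge\frac{8^{-\ell}\,26^{-4\ell}\,\gamma_\ell}{1024\,\ell^2}-2,$$

which implies (17). ■

*Proof of Theorem 9.* If $\kappa^{2\ell+1}/N^\ell\to0$, then $\kappa^2/N\to0$, and Theorem 6 gives $W_\ell\to0$.

Conversely, suppose that $\kappa^{2\ell+1}/N^\ell\ge a>0$ along a subsequence. Define $\kappa'\le\kappa$ by $(\kappa')^{2\ell+1}=aN^\ell$. For large $N$, Theorem 7 applies to $\kappa'$. Since $W_\ell$ is nondecreasing in $\kappa$, we get $W_\ell(N,\kappa)\ge c_\ell a$. If the ratio tends to infinity, this holds eventually for every $a$. Part 1 follows.

For part 2, choose $c$ so that $C\ell\kappa^2/N\le e^{-2}$. Then (15) is at most $\kappa/N^2\le1/N$.

For part 3, fix any number $B$. By Theorem 8, there is an $\ell_0$, independent of $N$, such that $W_\ell>B$ for all $\ell>\ell_0$ and $N\ge3$. By part 1, each of the finitely many remaining $W_\ell$ exceeds $B$ for large $N$. ■
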